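\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\bD}{\mathbf D}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tL}{\widetilde L}
\newcommand{\mle}{\widehat\theta^{\,\mathrm{ML}}_{1:t}}

\title{A short proof of the online Bernstein--von Mises theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online variational Bayes, data arrive in mini-batches, and after each of them the
updated posterior is replaced by the closest normal distribution in Kullback--Leibler
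divergence. Lee, Choi and Chae proved that, for regular models with a concave
log-likelihood, the output stays close in total variation to the posterior given all
the data. We give a short proof of their theorem. The optimality equations of the
projection express the accumulated error exactly as a sum of Taylor remainders and their
linearizations. The same equations localize the iterates, and the logarithmic Sobolev
inequality then bounds the total variation distance. The argument also improves the
result. After $t$ mini-batches of size $n$ in dimension $p$, and up to logarithms, the
error bound drops from $\sqrt{p^3/n}$ to $\sqrt{p^2/(nt)}$, and the required mini-batch
size drops from $p^2$ to $p$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Bayes' formula can be applied to a data stream one mini-batch at a time, but the
posterior soon becomes too complicated to store. A common remedy is to replace it by a
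normal distribution after every update. Each replacement makes an error, and the data
that could correct it are then discarded. One would like to know that these errors do
not build up.

Let $L_t$ be the log-likelihood of the $t$-th of $T$ mini-batches, each of size $n$, as
a function of $\theta\in\R^p$. Starting from a normal prior $\Pi_0$, the procedure sets
\begin{equation}\label{eq:alg}
 \mathrm d\widetilde\Pi_t\propto e^{L_t}\,\mathrm d\Pi_{t-1},\qquad
 \Pi_t=\operatorname*{argmin}_{Q\text{ normal}}\KL(Q\,\|\,\widetilde\Pi_t).
\end{equation}
Its benchmark is the full posterior $\Pi(\cdot\mid\bD_{1:t})$, which is proportional to
$e^{L_1+\dots+L_t}\,\mathrm d\Pi_0$. The \emph{online Bernstein--von Mises (BvM)
theorem} of \citet[Theorem~11]{LCC} bounds the total variation distance between the two
by a multiple of $M_n^2(p_*^3/n)^{1/2}$, for all $t$ at once and with high probability.
Here $p_*=p\vee\log n\vee\log T$, and $M_n$ measures the size of the normalized score.
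Under a further condition on the prior, the same bound holds for the distance from
$\Pi_t$ to the normal distribution of the classical BvM theorem.

The original proof is long. It approximates every intermediate posterior by Laplace's
method, using fourth-order expansions and Gaussian tensor estimates, and transfers these
bounds to $\Pi_t$. One induction controls the bias and variance of the penalized
estimators, and a second compares them with the batch estimator. The precision matrices
and the BvM theorem for the full posterior each need a separate analysis.

The purpose of this paper is to prove the same theorem without these steps. We work with
$\Pi_t$ directly, through the equations that it satisfies as a minimizer. The proof
consists of an exact identity, an elementary localization lemma and one induction. Beyond
elementary calculus and probability, it uses only Pinsker's inequality and the
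logarithmic Sobolev inequality. It gives both assertions of the theorem with the smaller
bound
\[
 K M_n^2\,\frac{p_*\log(et)}{\sqrt{nt}},
\]
under $n\gtrsim M_n^2p_*$ in place of $n\gtrsim(M_n^2\vee\log^2T)\,p_*^2$, and with three
derivatives in place of four. In particular, $p_*^3$ can be replaced by $p_*^2$, as
\citet[Section~8]{LCC} expected.

Section~\ref{sec:prelim} lists the assumptions, and Section~\ref{sec:overview} outlines
the argument. Section~\ref{sec:vb} gives the identity, and Section~\ref{sec:loc} gives the
localization lemma and the induction. The main theorem is in Section~\ref{sec:main},
followed by some remarks in Section~\ref{sec:disc}. The Appendix contains the complete
proofs.

\subsection{Related works}

\subsubsection{Online methods}

The closest work is \citet{LCC}, and we know of no other proof of its main theorem. From
it we take the setting and the plan of summing one-step errors within an induction on
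$t$. The recursion \eqref{eq:alg} was studied as an algorithm by \citet{LBB}, who wrote it
as a pair of implicit equations for the mean and the precision. These are the first two
equations in \eqref{eq:stat} below; their batch form appears in \citet{OA}.

More recently, \citet{LCKC} proved an online BvM theorem, with a rate similar to ours,
for a procedure that reads one observation at a time. Their procedure starts from a batch
estimator and then takes explicit Newton-type steps, so their result does not cover
\eqref{eq:alg}. \citet{Ohn} studies approximate online posteriors under a different
criterion, predictive regret.

\subsubsection{Batch methods}

\citet{KR} showed that the optimality equations explain the accuracy of a single normal
projection. They construct a solution near the mode and expand the log-posterior in
Hermite polynomials. We adopt their view of the equations, but need neither the
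construction nor the expansion.

Our last step applies the logarithmic Sobolev inequality on a ball where the posterior is
strongly log-concave. This device is due to \citet{KGB}, and \citet{Kat} used it for the
batch BvM theorem. Our localization lemma adapts a familiar bound on the second moment of
a strongly log-concave law, obtained by integration by parts; see, for example,
\citet{DM}. What we add is that the same argument, with only local curvature, localizes
the variational iterates, and that this suffices to close the induction.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a
matrix or tensor. The total variation distance is $d_V(P,Q)=\sup_A|P(A)-Q(A)|$. The symbol
$\E_Q$ integrates over $\theta\sim Q$ with the data held fixed. For a vector field $v$,
its Jacobian is $\nabla v$, and $\|v\|_Q=(\E_Q\|v(\theta)\|^2)^{1/2}$. Throughout,
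$Z\sim\cN(0,I_p)$ and $[T]=\{1,\dots,T\}$. Constants hidden in $\lesssim$ depend only on
$K_{\min}$ and $K_{\max}$, which are introduced below. We will use
$\sum_{s\le t}s^{-1}\le\log(et)\le2\sqrt t$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setup}

There are $N=nT$ independent observations, generated under a true parameter $\theta_0$,
and $\bD_{1:t}$ denotes the first $t$ mini-batches. The parameter space is
$\R^p$.\footnote{\citet{LCC} write $\Theta\subset\R^p$. The divergence in \eqref{eq:alg}
can be finite only if $\Theta$ has full Lebesgue measure, and concavity of $L_t$
presupposes that $\Theta$ is convex. Hence $\Theta=\R^p$.}
Write $\Pi_t=\cN(\mu_t,\Omega_t^{-1})$, with density $\pi_t$, and put
\begin{gather*}
 L_{1:t}=\sum_{s\le t}L_s,\qquad \tL_t=L_t+\log\pi_{t-1},\qquad
 \tL_{1:t}=L_{1:t}+\log\pi_0,\\
 F_{t,\theta}=-\nabla^2L_t(\theta),\qquad F_{1:t,\theta}=-\nabla^2L_{1:t}(\theta).
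\end{gather*}
Up to constants, $\tL_t$ and $\tL_{1:t}$ are the log-densities of $\widetilde\Pi_t$ and
$\Pi(\cdot\mid\bD_{1:t})$. Let $\mle$ be the maximizer of $L_{1:t}$, and let
$B=\{\theta:\|\theta-\theta_0\|\le1/2\}$.

\subsection{Assumptions}

Each label refers to a condition of \citet{LCC}. The prime indicates that we keep only
what we use.

\begin{itemize}
\item[(\textbf{A0}$'$)] Almost surely, every $L_t$ is concave and of class $C^3$.

\item[(\textbf{A1}$'$)] For some $M_n\ge1$, the following event has probability at least
$1-n^{-1}$:
\[
 \cE=\Big\{\big\|F_{1:t,\theta_0}^{-1/2}\,\nabla L_{1:t}(\theta_0)\big\|\le M_n\sqrt{p_*}
 \ \text{ for all }t\in[T]\Big\}.
\]

\item[(\textbf{A2}$'$)] There are constants $0<K_{\min}\le K_{\max}$ such that, almost
surely, for all $t\in[T]$ and $\theta\in B$,
\[
 K_{\min}nI_p\preceq F_{t,\theta}\preceq K_{\max}nI_p,\qquad
 \|\nabla^3L_t(\theta)\|\le K_{\max}n,
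\]
while for $\|\theta-\theta_0\|=1/2+r$ with $r>0$,
\[
 \|\nabla^3L_t(\theta)\|\le K_{\max}Ne^{8p}e^{(\sqrt p+\sqrt{2\log N})\,r}.
\]

\item[(\textbf{S}$'$)] $n\ge C_0M_n^2p_*$, where $C_0=1080^2K_{\max}^3/K_{\min}^4$.

\item[(\textbf{P}$'$)] $\|\Omega_0\|\le K_{\max}p_*$ and
$\|\Omega_0^{1/2}(\theta_0-\mu_0)\|\le\sqrt n$.
\end{itemize}
These five conditions are in force from Section~\ref{sec:scales} on, and we remove from
$\cE$ the null set where (\textbf{A0}$'$) or (\textbf{A2}$'$) fails. One more condition
is needed for the second assertion of the theorem.
\begin{itemize}
\item[(\textbf{P}$*'$)] $\|\Omega_0^{1/2}(\theta_0-\mu_0)\|\le K_{\max}M_n\sqrt{p_*}$.
\end{itemize}

\begin{lemma}\label{lem:assume}
Conditions \textup{(A0), (A1$*$), (A2), (S)} and \textup{(P)} of \citet{LCC} imply the
five conditions above, with the same $M_n$, $K_{\min}$ and $K_{\max}$. Their condition
\textup{(P$*$)} implies \textup{(\textbf{P}$*'$)}.
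\end{lemma}

\subsection{Scales and smoothness}\label{sec:scales}

After a translation, we may and do take $\theta_0=0$. The curvature and the radius that
matter at time $t$ are
\[
 \lambda_t=\frac{K_{\min}nt}{2},\qquad
 \rho_t=\frac{6M_n}{K_{\min}}\sqrt{\frac{K_{\max}p_*}{nt}}=\frac{\rho_1}{\sqrt t}.
\]
By (\textbf{S}$'$) and these definitions,
\begin{equation}\label{eq:scales}
 \rho_t\le\rho_1\le\frac{K_{\min}}{180K_{\max}}\le\frac1{180},\qquad
 \lambda_t\rho_t^2\ge18p_*.
\end{equation}
Since $\lambda_t\rho_t/3=M_n\sqrt{K_{\max}p_*nt}$, conditions (\textbf{P}$'$) and
(\textbf{A2}$'$) give, on $\cE$,
\begin{equation}\label{eq:thirds}
 \|\Omega_0\mu_0\|\le\lambda_t\rho_t/3,\qquad\|\nabla L_{1:t}(0)\|\le\lambda_t\rho_t/3.
\end{equation}

Define the remainder of the gradient by
\[
 R_t(\theta)=\nabla L_t(\theta)-\nabla L_t(0)+F_{t,0}\,\theta .
\]
Let $w=1$ on $B$ and $w(\theta)=\exp\{36p_*(\|\theta\|-1/4)\}$ outside $B$. If
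$\|\theta\|=1/2+r$ with $r>0$, then
\[
 \log T+8p+\big(\sqrt p+\sqrt{2\log N}\big)r\le9p_*+3\sqrt{p_*}\,r\le\log w(\theta).
\]
Thus (\textbf{A2}$'$) gives $\|\nabla^3L_t\|\le K_{\max}nw$ on all of $\R^p$. Since $w$
is nondecreasing in $\|\theta\|$, integration along the segment from $0$ to $\theta$ yields
\begin{equation}\label{eq:taylor}
 \|\nabla R_t(\theta)\|\le K_{\max}n\|\theta\|\,w(\theta),\qquad
 \|R_t(\theta)\|\le\tfrac12K_{\max}n\|\theta\|^2w(\theta).
\end{equation}

\section{Overview of the proof}\label{sec:overview}

We compare distributions through the gradients of their log-densities, so that no
normalizing constant has to be estimated. Let $P$ and $Q$ have densities proportional to
$e^f$ and $e^g$, where $f,g\in C^2(\R^p)$. Let $U$ be a convex set with nonempty interior
on which $-\nabla^2f\succeq\lambda I_p$ for some $\lambda>0$. Write $P_U$ and $Q_U$ for
the distributions conditioned on $U$. The logarithmic Sobolev inequality of \citet{BE}, in
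its form for convex sets \citep{BL}, states that
\[
 \KL(Q_U\,\|\,P_U)\le\frac1{2\lambda}\,\E_{Q_U}\|\nabla g-\nabla f\|^2 .
\]
Together with Pinsker's inequality $d_V\le\sqrt{\KL/2}$ and the identity
$d_V(Q,Q_U)=Q(U^c)$, this gives
\begin{equation}\label{eq:lsi}
 d_V(Q,P)\le Q(U^c)+P(U^c)
 +\frac{\|\mathbf 1_U(\nabla g-\nabla f)\|_Q}{2\sqrt{\lambda\,Q(U)}} .
\end{equation}

We apply \eqref{eq:lsi} with $Q=\Pi_t$, $P=\Pi(\cdot\mid\bD_{1:t})$, $U=B$ and
$\lambda=\lambda_t$. Section~\ref{sec:vb} shows that $\nabla g-\nabla f$ is then a sum with
one term for each $s\le t$, built from $R_s$. Section~\ref{sec:loc} shows that $\Pi_s$
lives at distance of order $\rho_s$ from the true parameter. In view of \eqref{eq:taylor},
the $s$-th term has size at most of order $n\rho_s^2\lesssim M_n^2p_*/s$. Summing over $s$
and dividing by $\sqrt{\lambda_t}$ produces the rate $M_n^2p_*\log(et)/\sqrt{nt}$.

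\section{Variational approximation}\label{sec:vb}

For a vector field $v$, define the affine map
\[
 (\cA_tv)(x)=\E_{\Pi_t}v+(\E_{\Pi_t}\nabla v)(x-\mu_t),\qquad x\in\R^p .
\]
In filtering, this is called the statistical linearization of $v$ \citep{Gelb}. Put
$\overline R_t=\cA_tR_t$.

\begin{lemma}\label{lem:vb}
For each $t\in[T]$, the minimizer in \eqref{eq:alg} exists, is unique, and satisfies
\begin{equation}\label{eq:stat}
 \E_{\Pi_t}\nabla\tL_t=0,\qquad
 \Omega_t=\Omega_{t-1}+\E_{\Pi_t}F_{t,\theta},\qquad
 -\E_{\Pi_t}\langle\nabla\tL_t(\theta),\theta\rangle=p .
\end{equation}
Consequently,
\begin{equation}\label{eq:identity}
 \nabla\log\pi_t=\nabla\tL_{1:t}+\sum_{s\le t}\big(\overline R_s-R_s\big).
\end{equation}
\end{lemma}

The identity \eqref{eq:identity} is exact. It says that the only effect of the $s$-th
projection is to replace $R_s$ by its linearization under $\Pi_s$.

\section{Localization and remainder terms}\label{sec:loc}

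The last equation in \eqref{eq:stat} expresses that $\Pi_t$ is stationary under dilations
about the true parameter. By integration by parts, an exact posterior satisfies the same
equation with its own log-density. This one scalar equation is enough to localize both.

\begin{lemma}\label{lem:loc}
Let $f\in C^2(\R^p)$ be concave. Suppose that $\lambda>0$ and $0<\rho\le1/4$ satisfy
\[
 -\nabla^2f\succeq\lambda I_p\ \text{ on }B,\qquad
 \|\nabla f(0)\|\le\lambda\rho,\qquad p\le\lambda\rho^2 .
\]
Then $f$ has a unique maximizer, whose norm is at most $\rho$. Moreover, every probability
measure $Q$ with $-\E_Q\langle\nabla f(\theta),\theta\rangle=p$ satisfies
\[
 \E_Q\|\theta\|\le2\rho,\qquad Q(B^c)\le12\rho^2 .
\]
\end{lemma}

A direct application gives all that we need to know about the batch quantities.

\begin{corollary}\label{cor:batch}
On $\cE$, for all $t\in[T]$, we have $\|\mle\|\le\rho_t$ and
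$\Pi(B^c\mid\bD_{1:t})\le12\rho_t^2$.
\end{corollary}

For $f=\tL_t$, the hypotheses of Lemma~\ref{lem:loc} involve the earlier iterates, so we
verify them by induction.

\begin{proposition}\label{prop:ind}
On $\cE$, for all $t\in[T]$ and $x\in\R^p$,
\begin{gather}
 \|\mu_t\|\le2\rho_t,\qquad\Pi_t(B^c)\le12\rho_t^2,\qquad
 \Omega_t\succeq\lambda_tI_p,\label{eq:ind1}\\
 \E_{\Pi_t}\|\theta\|^4\le(3\rho_t)^4,\qquad
 \|\overline R_t(x)\|\le5K_{\max}n\rho_t\,(3\rho_t+\|x\|).\label{eq:ind2}
\end{gather}
\end{proposition}

\section{Online Bernstein--von Mises theorem}\label{sec:main}

Inserting \eqref{eq:identity} and the bounds of Section~\ref{sec:loc} into \eqref{eq:lsi}
gives the main result.

\begin{theorem}\label{thm:main}
Assume \textup{(\textbf{A0}$'$), (\textbf{A1}$'$), (\textbf{A2}$'$), (\textbf{S}$'$)} and
\textup{(\textbf{P}$'$)}. There is a constant $K=K(K_{\min},K_{\max})$ such that, on
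$\cE$, for all $t\in[T]$,
\begin{equation}\label{eq:main1}
 d_V\big(\Pi_t,\ \Pi(\cdot\mid\bD_{1:t})\big)\le KM_n^2\,\frac{p_*\log(et)}{\sqrt{nt}} .
\end{equation}
If \textup{(\textbf{P}$*'$)} also holds, then on $\cE$, for all $t\in[T]$,
\begin{equation}\label{eq:main2}
 d_V\Big(\Pi_t,\ \cN\big(\mle,F_{1:t,\theta_0}^{-1}\big)\Big)
 \le KM_n^2\,\frac{p_*\log(et)}{\sqrt{nt}} .
\end{equation}
\end{theorem}

The event $\cE$ has probability at least $1-n^{-1}$. Since $\log(et)\le2\sqrt t$ and
$p_*\ge1$, Lemma~\ref{lem:assume} and Theorem~\ref{thm:main} give the original statement
in full.

\begin{corollary}[Theorem 11 of \citealp{LCC}]
Under conditions \textup{(A0), (A1$*$), (A2), (S)} and \textup{(P)} of that paper, with
probability at least $1-3n^{-1}$,
\[
 \max_{t\in[T]}d_V\big(\Pi_t,\ \Pi(\cdot\mid\bD_{1:t})\big)
 \le2KM_n^2\Big(\frac{p_*^3}{n}\Big)^{1/2}.
\]
If \textup{(P$*$)} also holds, the same is true with $\cN(\mle,F_{1:t,\theta_0}^{-1})$ in
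place of the full posterior.
\end{corollary}

Unlike the original bound, \eqref{eq:main1} improves as mini-batches accumulate. For fixed
$p$ and bounded $M_n$, a mini-batch size equal to a large multiple of $\log N$ suffices,
and the final error is $O(N^{-1/2}\log^2N)$. The extra factor $\sqrt{p_*}$ in the original
proof comes from bounding an operator norm by a Frobenius norm. Here the errors in the
precision enter through the matrices $\E_{\Pi_s}\nabla R_s$, whose operator norms are
controlled directly by \eqref{eq:taylor}.

\section{Discussion}\label{sec:disc}

The proof is deterministic on $\cE$, an event that concerns only the cumulative scores at
the true parameter. Independence, correct specification and the stochastic linearity
assumed by \citet{LCC} play no role once (\textbf{A1}$'$) and (\textbf{A2}$'$) are known.
Concavity is used more heavily, both in Lemma~\ref{lem:loc} and in the lower bound on
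$\Omega_t$.

Condition (\textbf{S}$'$) is linear in $p_*$, but verifying (\textbf{A2}$'$) in a
particular model may call for larger mini-batches. The theorem says nothing about $n=1$.
We have not optimized the constants, and we do not know whether the factor $\log(et)$ is
necessary.

\appendix

\section{Proofs for Section \ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:assume}]
Conditions (\textbf{A0}$'$), (\textbf{A2}$'$), (\textbf{P}$'$) and (\textbf{P}$*'$) are
obtained from the originals by omitting the fourth derivatives, dropping a factor
$e^{-3r}$ from the growth bound, and replacing a small constant $\delta$ by $1$.
Condition (S) reads $n\ge C(\log^2T\vee M_n^2)p_*^2$ with $C=C(K_{\min},K_{\max})$ large,
so it implies (\textbf{S}$'$).

It remains to derive (\textbf{A1}$'$). Let $\zeta_{1:t}=L_{1:t}-\E L_{1:t}$, where the
expectation is over the data. Condition (A1$*$) requires $\zeta_{1:t}$ to be affine in
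$\theta$. It also provides matrices $W_t=F_{1:t,\theta_0}^{-1}V_{1:t}$ with
$\|W_t\|\le M_n^2/9$ such that, with probability at least $1-n^{-1}$,
\[
 \big\|F_{1:t,\theta_0}^{-1/2}\nabla\zeta_{1:t}\big\|
 \le\sqrt{\operatorname{tr}W_t}+\sqrt{2\|W_t\|\log N}\qquad\text{for all }t\in[T].
\]
The right side is at most $M_n\sqrt{p_*}$, because $\operatorname{tr}W_t\le p\|W_t\|$ and
$\log N\le2p_*$. Finally, $\theta_0$ maximizes the differentiable function $\E L_{1:t}$,
so $\nabla\zeta_{1:t}=\nabla L_{1:t}(\theta_0)$.
\end{proof}

\section{Proofs for Section \ref{sec:vb}}

\begin{proof}[Proof of Lemma~\ref{lem:vb}]
By \eqref{eq:taylor}, $\tL_t$ and its first two derivatives grow at most exponentially.
We may therefore differentiate under the Gaussian expectations below and integrate by
parts. For invertible $S$, the divergence from the law of $\mu+SZ$ to $\widetilde\Pi_t$
equals, up to a constant,
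\[
 J(\mu,S)=-\E\,\tL_t(\mu+SZ)-\log|\det S| .
\]
Each nondegenerate normal law has exactly one representation with $S$ symmetric positive
definite. Since $-\tL_t$ is strongly convex, $J$ is strictly convex on such pairs
\citep[cf.][]{CB}, and it tends to infinity as $\|\mu\|+\|S\|\to\infty$ or $\det S\to0$.
Hence it has a unique minimizer $(\mu_t,S)$ among them, with $S=\Omega_t^{-1/2}$.

As $J$ depends only on the law, this pair also minimizes $J$ over all invertible $S$.
Setting the gradient to zero gives, with $\theta=\mu_t+SZ$,
\[
 \E\,\nabla\tL_t(\theta)=0,\qquad-\E\big[\nabla\tL_t(\theta)Z^\top\big]=S^{-1}.
\]
The first of these is the first equation in \eqref{eq:stat}. Multiplying the second by
$S$, we get
\[
 -\E\big[\nabla\tL_t(\theta)(\theta-\mu_t)^\top\big]=I_p .
\]
Taking the trace and using $\E\,\nabla\tL_t(\theta)=0$ gives the third equation in
\eqref{eq:stat}. By Gaussian integration by parts, the left side also equals
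$-\E[\nabla^2\tL_t(\theta)]\,\Omega_t^{-1}$. This gives the second equation, because
$-\nabla^2\tL_t(\theta)=\Omega_{t-1}+F_{t,\theta}$.

The first two equations say that
$(\cA_t\nabla\tL_t)(x)=-\Omega_t(x-\mu_t)=\nabla\log\pi_t(x)$. The operator $\cA_t$ is
linear and fixes affine maps, and $\nabla\tL_t-R_t$ is affine. Therefore
\[
 \nabla\log\pi_t=\nabla\tL_t-R_t+\overline R_t
 =\nabla\log\pi_{t-1}+\nabla L_t+\overline R_t-R_t .
\]
Iterating this relation proves \eqref{eq:identity}.
\end{proof}

\section{Proofs for Section \ref{sec:loc}}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
Let $h(\theta)=\|\theta\|^2$ on $B$ and $h(\theta)=\|\theta\|/2$ outside $B$. Then
\begin{equation}\label{eq:young}
 2\rho\|\theta\|\le h(\theta)+\rho^2 .
\end{equation}
On $B$ this is $(\|\theta\|-\rho)^2\ge0$, and outside $B$ it follows from $\rho\le1/4$.
Since $-\nabla^2f$ is at least $\lambda I_p$ on $B$ and positive semidefinite elsewhere,
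\[
 \langle\nabla f(0)-\nabla f(\theta),\theta\rangle
 =-\int_0^1\theta^\top\nabla^2f(u\theta)\,\theta\,\mathrm du\ge\lambda h(\theta).
\]
With $\|\nabla f(0)\|\le\lambda\rho$ and \eqref{eq:young}, we obtain
\begin{equation}\label{eq:drift}
 -\langle\nabla f(\theta),\theta\rangle\ge\lambda h(\theta)-\lambda\rho\|\theta\|
 \ge\frac\lambda2\big(h(\theta)-\rho^2\big).
\end{equation}
The right side is positive when $\|\theta\|>\rho$, so $f$ strictly decreases along every
ray beyond radius $\rho$. Hence $f$ attains its maximum, and does so only in the ball of
radius $\rho$, where it is strictly concave. This proves the first claim.

Integrating \eqref{eq:drift} against $Q$ gives $\E_Qh\le\rho^2+2p/\lambda\le3\rho^2$. Now
\eqref{eq:young} yields $\E_Q\|\theta\|\le2\rho$. Since $h\ge1/4$ outside $B$, Markov's
inequality yields $Q(B^c)\le12\rho^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:batch}]
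By (\textbf{A2}$'$), \eqref{eq:scales} and \eqref{eq:thirds}, Lemma~\ref{lem:loc} applies
with $(\lambda,\rho)=(\lambda_t,\rho_t)$ to both $L_{1:t}$ and $\tL_{1:t}$. The first
choice shows that $\mle$ exists, is unique and has norm at most $\rho_t$. For
$f=\tL_{1:t}$, the function $e^f$ has Gaussian tails and $\nabla f$ grows at most
exponentially, so
\[
 0=\int\operatorname{div}\big(\theta e^{f(\theta)}\big)\,\mathrm d\theta
  =\int\big(p+\langle\nabla f(\theta),\theta\rangle\big)e^{f(\theta)}\,\mathrm d\theta .
\]
We may thus take $Q=\Pi(\cdot\mid\bD_{1:t})$ in the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ind}]
Fix $t\in[T]$ and assume \eqref{eq:ind1} and \eqref{eq:ind2} at all times $1\le s<t$.
Then $\Omega_{t-1}\succeq\lambda_{t-1}I_p$; for $t=1$ this holds because $\lambda_0=0$.

\medskip\noindent\textbf{Step 1: Proof of \eqref{eq:ind1}.}
On $B$ we have $-\nabla^2\tL_t(\theta)=\Omega_{t-1}+F_{t,\theta}\succeq\lambda_tI_p$. Since
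$R_s(0)=0$, the identity \eqref{eq:identity} at time $t-1$ gives
\[
 \nabla\tL_t(0)=\Omega_0\mu_0+\nabla L_{1:t}(0)+\sum_{s<t}\overline R_s(0),
\]
where the sum is empty if $t=1$. By the induction hypothesis and \eqref{eq:scales},
\[
 \sum_{s<t}\|\overline R_s(0)\|\le15K_{\max}n\rho_1^2\sum_{s<t}\frac1s
 \le30K_{\max}n\rho_1^2\sqrt t\le\frac{K_{\min}n\rho_1\sqrt t}{6}=\frac{\lambda_t\rho_t}{3}.
\]
Together with \eqref{eq:thirds}, this shows that $\|\nabla\tL_t(0)\|\le\lambda_t\rho_t$.
By \eqref{eq:scales} and the third equation in \eqref{eq:stat}, Lemma~\ref{lem:loc}
applies to $f=\tL_t$ and $Q=\Pi_t$. It gives
$\|\mu_t\|\le\E_{\Pi_t}\|\theta\|\le2\rho_t$ and $\Pi_t(B^c)\le12\rho_t^2\le1/2$. As
$F_{t,\theta}\succeq0$ everywhere, the second equation in \eqref{eq:stat} now gives
\[
 \Omega_t\succeq\big(\lambda_{t-1}+K_{\min}n\,\Pi_t(B)\big)I_p\succeq\lambda_tI_p .
\]

\noindent\textbf{Step 2: Proof of \eqref{eq:ind2}.}
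By Step 1, the vector $\theta=\mu_t+\Omega_t^{-1/2}Z$, which has law $\Pi_t$, satisfies
\[
 \|\theta\|\le2\rho_t+\lambda_t^{-1/2}\|Z\| .
\]
Since $\E\|Z\|^4\le3p^2\le(\lambda_t\rho_t^2)^2$, Minkowski's inequality gives
$\E_{\Pi_t}\|\theta\|^4\le(3\rho_t)^4$.

Next let $a=72p_*$, so that $a/\lambda_t\le4\rho_t^2$ by \eqref{eq:scales}. From
$a\lambda_t^{-1/2}\|Z\|\le a^2/\lambda_t+\|Z\|^2/4$ and $\rho_t\le1/180$, we get
\[
 a\big(\|\theta\|-\tfrac14\big)\le a\big(2\rho_t+4\rho_t^2-\tfrac14\big)+\tfrac14\|Z\|^2
 \le-9p_*+\tfrac14\|Z\|^2 .
\]
Now $w^2\le1+e^{a(\|\theta\|-1/4)}$ and $\E e^{\|Z\|^2/4}=2^{p/2}$, so
$\E_{\Pi_t}w^2\le1+2^{p/2}e^{-9p_*}\le2$. By \eqref{eq:taylor} and the Cauchy--Schwarz
inequality,
\[
 \|\E_{\Pi_t}R_t\|\le\tfrac92\sqrt2\,K_{\max}n\rho_t^2,\qquad
 \|\E_{\Pi_t}\nabla R_t\|\le3\sqrt2\,K_{\max}n\rho_t .
\]
Using $\|x-\mu_t\|\le\|x\|+2\rho_t$, we conclude that
\[
 \|\overline R_t(x)\|\le\sqrt2\,K_{\max}n\rho_t\big(\tfrac{21}2\rho_t+3\|x\|\big)
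 \le5K_{\max}n\rho_t\,(3\rho_t+\|x\|).\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an outcome in $\cE$ and $t\in[T]$, and put
\[
 \Gamma_t=K_{\max}n\sum_{s\le t}\rho_s^2\lesssim M_n^2p_*\log(et).
\]
Since $\rho_t\le\rho_s$ for $s\le t$, the bounds \eqref{eq:ind2} and \eqref{eq:taylor}
and Corollary~\ref{cor:batch} give
\begin{equation}\label{eq:sums}
 \sum_{s\le t}\|\overline R_s\|_{\Pi_t}\le30\Gamma_t,\qquad
 \sum_{s\le t}\|\mathbf 1_BR_s\|_{\Pi_t}\le5\Gamma_t,\qquad
 \sum_{s\le t}\|R_s(\mle)\|\le\Gamma_t .
\end{equation}

\noindent\textbf{Step 1: Proof of \eqref{eq:main1}.}
Apply \eqref{eq:lsi} with $g=\log\pi_t$, $f=\tL_{1:t}$, $U=B$ and $\lambda=\lambda_t$. Both
distributions give mass at most $12\rho_t^2\le1/2$ to $B^c$. By \eqref{eq:identity} and
\eqref{eq:sums},
\[
 d_V\big(\Pi_t,\Pi(\cdot\mid\bD_{1:t})\big)\le24\rho_t^2+\frac{35\Gamma_t}{\sqrt{2\lambda_t}}
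 \lesssim M_n^2\,\frac{p_*\log(et)}{\sqrt{nt}} .
\]

\noindent\textbf{Step 2: Proof of \eqref{eq:main2}.}
Let $f$ be the log-density of $\cN(\mle,F_{1:t,0}^{-1})$. From $\nabla L_{1:t}(\mle)=0$
and the definition of $R_s$,
\[
 \nabla f(\theta)=F_{1:t,0}\big(\mle-\theta\big)
 =\nabla L_{1:t}(\theta)+\sum_{s\le t}\big(R_s(\mle)-R_s(\theta)\big).
\]
Subtracting this from \eqref{eq:identity} leaves
\[
 \nabla\log\pi_t(\theta)-\nabla f(\theta)
 =\Omega_0\mu_0-\Omega_0\theta+\sum_{s\le t}\big(\overline R_s(\theta)-R_s(\mle)\big).
\]
Conditions (\textbf{P}$'$) and (\textbf{P}$*'$) give
$\|\Omega_0\mu_0\|\le K_{\max}^{3/2}M_np_*$, and (\textbf{P}$'$) and \eqref{eq:ind2} give
$\|\Omega_0\theta\|_{\Pi_t}\le3K_{\max}p_*\rho_t$. With \eqref{eq:sums}, we obtain
\[
 \|\nabla\log\pi_t-\nabla f\|_{\Pi_t}
 \le K_{\max}^{3/2}M_np_*+3K_{\max}p_*\rho_t+31\Gamma_t\lesssim M_n^2p_*\log(et).
\]
Since $-\nabla^2f=F_{1:t,0}\succeq\lambda_tI_p$ everywhere, \eqref{eq:lsi} with $U=\R^p$
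proves \eqref{eq:main2}.
\end{proof}

\end{document}
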